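\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Reg}{\mathrm{Regret}}

\title{Monotone Ratios of Confidence Bounds Cannot Match Budgeted Thompson Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a budgeted multi-armed bandit, every pull has a random reward and a random cost. Budgeted Thompson Sampling (BTS) ranks an arm by a sampled reward divided by a sampled cost. Many of its competitors divide an upper confidence bound by a lower confidence bound instead. We prove that the second design is inferior for every monotone choice of the bounds. BTS attains the optimal constant before $\ln B$ for Bernoulli bandits, where $B$ is the budget, whereas each consistent ratio policy misses it on Lebesgue-almost every instance. The smallest possible worst-case loss is a factor of exactly $2$, and it is $1+\Theta(m^{-2})$ if the index is a maximum of $m$ ratios. Among ratio policies that are optimal on noiseless arms, we determine the best constant on every instance and give one policy that attains it everywhere. An example shows that monotonicity cannot be dropped.
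\end{abstract}

\section{Introduction}
In the budgeted multi-armed bandit (MAB) problem, a player pulls arms with unknown reward and cost distributions until a budget $B$ is spent \cite{kube,ding}. The aim is to find the arm with the largest ratio of expected reward to expected cost. A common approach estimates the two expectations separately and optimistically, and divides one estimate by the other. The variants of KUBE \cite{kube} and PD-BwK \cite{bwk} tested in \cite{xia} work in this way. So does the more recent $\omega$-UCB \cite{heyden}, which uses sharper confidence intervals.

Xia et al.\ \cite{xia} proposed Budgeted Thompson Sampling (BTS), which keeps the division but replaces the two bounds by independent posterior samples. They proved an $O(\ln B)$ regret bound, and supported BTS by comparing upper bounds and by simulation. Later, Watanabe et al.\ \cite{watanabe} gave a policy, KL-UCB-SC, that is asymptotically optimal for Bernoulli rewards and costs, and Cayci et al.\ \cite{cayci} proved lower bounds for more general distributions. The best constant over \emph{all} policies is therefore understood in the Bernoulli case. These results leave two questions open. (i) Could better confidence bounds bring the ratio approach level with BTS? (ii) If not, how close can it come? We answer both.

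\emph{Lower bounds}: We allow the numerator and the denominator to be any functions of the corresponding empirical mean, the number of pulls, the round and the budget. We only ask that their ratio be optimistic, be monotone, and converge. Every consistent policy of this kind has a strictly larger regret constant than BTS on almost every instance. Its worst-case loss is at least a factor of $2$. Taking the maximum of finitely many ratios does not restore optimality.

\emph{Algorithms}: We construct a ratio policy that loses at most a factor of $2$. On every instance it is the best of all ratio policies that are optimal on noiseless arms. Its numerator, somewhat unexpectedly, is not a confidence bound for the reward. We also match the order of the lower bound for $m$ ratios, and show that an index that oscillates with the number of pulls can escape the lower bounds.

That rectangular confidence sets are wasteful is a known idea. Osband and Van Roy \cite{osband} use it to explain the success of posterior sampling in reinforcement learning, and it underlies improved algorithms and analyses for combinatorial semi-bandits \cite{combes,perrault}. Our lower bounds concern the regret of a whole class of policies, and do not assume that either estimate is a valid confidence bound. The first step of the proof is the unlucky-start argument of \cite{lai}, used in \cite{fan} to show that too little exploration causes polynomial regret. The main new step combines a strict four-point inequality for the optimal index with a pigeonhole argument in the style of fooling sets from communication complexity. We also need a tight upper bound for BTS, which is a short refinement of \cite{xia} along the lines of \cite{agrawal}.

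\section{Problem Formulation}
We use the model of \cite{xia}. There are $K\ge2$ arms and an integer budget $B$. Arm $i$ has i.i.d.\ rewards and i.i.d.\ costs in $[0,1]$, with means $\mu_i^r,\mu_i^c\in(0,1]$, and all these variables are independent. Play continues while the remaining budget is positive. Instances are Bernoulli except in Section~\ref{sec:general}.

We assume that the best arm is unique and call it arm $1$. Put $\rho=\mu_1^r/\mu_1^c$, $\Delta_i=\rho-\mu_i^r/\mu_i^c$ and $\mu^c_{\min}=\min_i\mu_i^c$. Let $T_i$ be the total number of pulls of arm $i$. Lemma~2 of \cite{xia} states that
\begin{equation}\label{eq:regret}
\Reg=\sum_{i=2}^K\mu_i^c\Delta_i\,\E T_i .
\end{equation}
A policy is \emph{consistent} if $\Reg=o(B^\eta)$ for every $\eta>0$ on every instance. It \emph{attains} $C$ on an instance if $\limsup_B\Reg/\ln B\le C$.

Let $d(p,u)$ be the Kullback--Leibler divergence between Bernoulli distributions with means $p$ and $u$. The KL confidence bounds \cite{klucb} are
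\[
U(p,a)=\max\{u:d(p,u)\le a\},\qquad L(q,b)=\min\{v:d(q,v)\le b\}.
\]
Throughout, a ratio with denominator zero is $+\infty$. Define the \emph{joint index}
\begin{equation}\label{eq:J}
J(p,q,x)=\max_{0\le a\le x}\frac{U(p,a)}{L(q,x-a)}
=\max\Big\{\frac uv:\ d(p,u)+d(q,v)\le x\Big\}.
\end{equation}
For $q>0$ it is continuous, nondecreasing in $p$ and nonincreasing in $q$, and it increases strictly in $x$ from $p/q$ to $\infty$ (Fact~\ref{f:kl}). For any function $\Lambda$ with these properties, define $x_i(\Lambda)$ and $C(\Lambda)$ by
\[
\Lambda(\mu_i^r,\mu_i^c,x_i(\Lambda))=\rho,\qquad
C(\Lambda)=\sum_{i=2}^K\frac{\mu_i^c\Delta_i}{x_i(\Lambda)} .
\]
The number $x_i(J)$ is the least divergence needed to make arm $i$ optimal. Hence $C^*=C(J)$ is the Lai--Robbins constant of the model, which no consistent policy can beat \cite{lai,watanabe}. The \emph{loss factor} of a policy is
\[
\kappa=\sup_{\text{instances}}\ \limsup_{B\to\infty}\frac{\Reg}{C^*\ln B}.
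\]

The following lemma says that $J$ is not a function of $p$ divided by a function of $q$, even on the four corners of a single rectangle. It is proved in Appendix~\ref{app:J}.

\begin{lemma}\label{lem:J}
For $x>0$, $0<p<p'\le1$ and $0<q<q'\le1$,
\begin{equation}\label{eq:four}
J(p,q,x)\,J(p',q',x)<J(p,q',x)\,J(p',q,x).
\end{equation}
Moreover, for fixed $p,q\in(0,1]$ and $x\to0$,
\begin{equation}\label{eq:expand}
\ln J(p,q,x)=\ln\frac pq+\sqrt{2x\Big(\frac{1-p}{p}+\frac{1-q}{q}\Big)}+O(x).
\end{equation}
\end{lemma}

\section{Ratio Policies}
An \emph{index policy} pulls every arm once. At each later round $t$ it pulls an arm that maximizes $\Gamma_B(p,q,n,t)$, with arbitrary tie-breaking. Here $n$ is the number of earlier pulls of the arm, and $p$ and $q$ are its average reward and average cost.

\begin{definition}\label{def:ratio}
An \emph{$m$-ratio policy} is an index policy with
\[
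\Gamma_B(p,q,n,t)=\max_{1\le k\le m}\frac{f_k(p,n,t,B)}{g_k(q,n,t,B)},\qquad p,q\in[0,1],
\]
where $f_k$ and $g_k$ are finite and nonnegative, and the following hold.
\begin{itemize}
\item[(A1)] Optimism: $\Gamma_B(p,q,n,t)\ge p/q$.
\item[(A2)] Monotonicity: $\Gamma_B$ is nondecreasing in $p$ and $t$, and nonincreasing in $q$ and $n$.
\item[(A3)] Convergence: $\Gamma_B(p,q,\lceil\eta B\rceil,B)\to p/q$ as $B\to\infty$, for all $p$, all $q>0$ and all $\eta\in(0,1)$.
\end{itemize}
A \emph{ratio policy} is a $1$-ratio policy.
\end{definition}

Ratios of Hoeffding, Wilson or KL bounds with logarithmic exploration rates are ratio policies (lower bounds are truncated at zero). So are the KUBE and PD-BwK baselines of \cite{xia}. A confidence region made of $m$ rectangles leads to a maximum of $m$ ratios. The definition does not cover UCB-BV1 \cite{ding}, which adds a bonus after dividing.

We now describe the policies that match our lower bounds. Put $\ell_t=\ln t+2\ln\ln(t+2)$. The \emph{$\Lambda$-policy} is the index policy with $\Gamma_B(p,q,n,t)=\Lambda(p,q,\ell_t/n)$. It does not use $B$. For a single ratio we take $\Lambda$ to be
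\begin{equation}\label{eq:S}
S(p,q,x)=\frac{J(p,1,x)\,J(1,q,x)}{J(1,1,x)}
=\frac{\max_{0\le a\le x}e^{-a}\,U(p,a)}{L(q,x)} .
\end{equation}
The second form follows from $U(1,a)=1$ and $L(1,b)=e^{-b}$. The numerator equals $we^{-d(p,w)}$ with $w=\min\{U(p,x),(1+p)/2\}$. For $p=0$ it never exceeds $1/4$, so it is not an upper confidence bound. By \eqref{eq:four} and continuity,
\begin{equation}\label{eq:sandwich}
J(p,q,x)\le S(p,q,x)\le \frac{U(p,x)}{L(q,x)}\le J(p,q,2x),
\end{equation}
and the first inequality is strict for $p,q\in(0,1)$.

For $m$ ratios we use the next lemma, proved in Appendix~\ref{app:corners}.

\begin{lemma}\label{lem:corners}
Let $\bar\kappa_m=1+\min\{1/m,\,40/m^2\}$. There are positive numbers $\alpha_k,\beta_k$, for $1\le k\le m$, such that
\[
S_m(p,q,x)=\max_k\frac{U(p,\alpha_kx)}{L(q,\beta_kx)}
\]
satisfies $J(p,q,x)\le S_m(p,q,x)\le J(p,q,\bar\kappa_mx)$ for all $p,q,x$.
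\end{lemma}

By Fact~\ref{f:kl}, the $S$-policy is a ratio policy and the $S_m$-policy is an $m$-ratio policy.

\section{Regret Analysis}
We first record the benchmark set by BTS. The proof is in Appendix~\ref{app:bts}.

\begin{proposition}\label{prop:bts}
BTS attains $C^*$ on every instance.
\end{proposition}

Our main results are the next three theorems. They hold for every $K\ge2$.

\begin{theorem}\label{thm:ae}
For every $m$ and every consistent $m$-ratio policy,
\[
\limsup_{B\to\infty}\frac{\Reg}{\ln B}>C^*
\]
for Lebesgue-almost every vector of means in $(0,1)^{2K}$.
\end{theorem}

\begin{theorem}\label{thm:price}
The infimum $\kappa_m$ of the loss factors of $m$-ratio policies satisfies
\[
1+\frac1{4m^2}\le\frac{2}{1+\sqrt{1-m^{-2}}}\le\kappa_m\le1+\min\Big\{\frac1m,\frac{40}{m^2}\Big\}.
\]
In particular, $\kappa_1=2$.
\end{theorem}

Call a consistent policy \emph{calibrated} if it attains $C^*$ whenever all suboptimal arms are noiseless, that is, always return reward $1$ and cost $1$.

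\begin{theorem}\label{thm:exact}
On every instance, every calibrated ratio policy satisfies
\[
\liminf_{B\to\infty}\frac{\Reg}{\ln B}\ge C(S).
\]
The $S$-policy is calibrated and attains $C(S)$ on every instance. We have $C^*\le C(S)\le2C^*$, and $C(S)>C^*$ as soon as some suboptimal arm has $\mu_i^r<1$ and $\mu_i^c<1$.
\end{theorem}

We prove these theorems in Section~\ref{sec:bern} and treat general distributions in Section~\ref{sec:general}.

\subsection{Analysis for Bernoulli Bandits}\label{sec:bern}
The idea is to trap the index from both sides. Consistency forces it to be at least $J$ everywhere. Optimality on an instance forces it to be at most $J$ at the suboptimal arms of that instance. By \eqref{eq:four}, a ratio cannot meet both demands on a large set.

Fix a consistent $m$-ratio policy. For $x>0$, write $n_B(x)=\lceil(\ln B)/x\rceil$ and
\[
h_B(p,q,x)=\Gamma_B\big(p,q,n_B(x),\lceil B/2\rceil\big),\qquad
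\bar h=\limsup_{B\to\infty}h_B .
\]
We regard the successive outcomes of each arm as drawn in advance. Costs are at most $1$, so rounds $1,\dots,B$ are always played.

\medskip\noindent\emph{\textbf{Step 1}: Consistency bounds the index from below.}

We claim that for $p\in[0,1]$, $q\in(0,1]$ and $x>0$,
\begin{equation}\label{eq:valid}
\liminf_{B\to\infty}h_B(p,q,x)\ge J(p,q,x).
\end{equation}
Suppose instead that $h_B(p,q,x)<\varrho<J(p,q,x)$ for infinitely many $B$. By continuity there are $y<x$ and $u,v\in(0,1]$ with $d(p,u)+d(q,v)\le y$ and $u/v>\varrho$. Give arm $1$ the means $(u,v)$. Give every other arm the means $(u',v)$, where $\varrho v<u'<u$. Let $n=n_B(x)$, and consider two independent events.

The first is that all partial sums of $(\text{reward}-\varrho\cdot\text{cost})$ of arm $2$ are positive. This random walk has positive drift, so the probability is a positive constant. On this event, (A1) keeps the index of arm $2$ above $\varrho$.

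The second is that the first $n$ outcomes of arm $1$ have total reward $\lfloor np\rfloor$ and total cost $\lceil nq\rceil$. By Fact~\ref{f:types}, its probability is at least $B^{-y/x-o(1)}$. (If $u=1$ then $p=1$, and if $v=1$ then $q=1$, so rounding is harmless.) On this event, (A2) puts the index of arm $1$ below $\varrho$ whenever it has $n$ pulls and $t\le\lceil B/2\rceil$.

When both events occur, arm $1$ gets at most $n$ of the first $\lceil B/2\rceil$ pulls. By \eqref{eq:regret}, $\Reg\ge B^{1-y/x-o(1)}$ for infinitely many $B$. This contradicts consistency.

\medskip\noindent\emph{\textbf{Step 2}: A large index forces many pulls.}

Fix an instance and a suboptimal arm $i$. Say that $(p,q)$ is \emph{worse than arm $i$} if
\[
(p<\mu_i^r\ \text{ or }\ p=\mu_i^r=1)\quad\text{and}\quad(q>\mu_i^c\ \text{ or }\ q=\mu_i^c=1).
\]
Take such a pair and any $\varrho>\rho$. We claim that, along any sequence of budgets tending to infinity,
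\begin{equation}\label{eq:pulls}
h_B(p,q,x)\ge\varrho\quad\Longrightarrow\quad \E T_i\ge(1-o(1))\frac{\ln B}{x}.
\end{equation}

Choose $x_0$ with $J(0,1,x_0)>\varrho$, and consider only rounds $\lceil B/2\rceil\le t\le B$. For large $B$, \eqref{eq:valid} and (A2) show that any arm with at most $n_B(x_0)$ pulls has index at least $\varrho$. By the strong law of large numbers, with probability tending to $1$, arm $i$ has average reward at least $p$ and average cost at most $q$ at every sample size $n\ge n_B(x_0)$. On this event its index is at least $\varrho$ as long as it has at most $n_B(x)$ pulls.

Next choose $\epsilon\in(0,\mu^c_{\min})$ with $(\mu_j^r+\epsilon)/(\mu_j^c-\epsilon)<\varrho$ for all $j$. By the strong law, (A2) and (A3), with probability tending to $1$ every arm with at least $B/(4K)$ pulls has index below $\varrho$.

Some arm is pulled in at least $B/(2K)$ of the rounds considered. At the last of these pulls it has index below $\varrho$, and hence so does arm $i$. Thus $\Prob\{T_i>n_B(x)\}\to1$, which proves \eqref{eq:pulls}.

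Now let $\Lambda$ be $J$ or $S$. For $x>x_i(\Lambda)$, continuity gives a pair worse than arm $i$ with $\Lambda(p,q,x)>\rho$. Therefore
\begin{equation}\label{eq:readoff}
\liminf_Bh_B\ge\Lambda\ \text{ on }(0,1]^2\times(0,\infty)
\quad\Longrightarrow\quad
\liminf_B\frac{\E T_i}{\ln B}\ge\frac1{x_i(\Lambda)} .
\end{equation}

\medskip\noindent\emph{\textbf{Step 3}: Use the ratio form.}

Fix $x$, and omit it from the notation in this step. Suppose that $h_B(p,q)$ and $h_B(p',q')$ are finite, and that the same $k$ attains the maximum in Definition~\ref{def:ratio} at $(p,q')$ and at $(p',q)$. The two denominators are then positive, and exchanging them gives
\begin{equation}\label{eq:swap}
h_B(p,q')\,h_B(p',q)\le h_B(p,q)\,h_B(p',q').
\end{equation}

Take a grid $\{p_0<\dots<p_m\}\times\{q_0<\dots<q_m\}\subset(0,1]^2$ on which $\bar h$ is finite. For each $B$, two of the $m+1$ points $(p_j,q_{m-j})$ share a maximizing $k$. Some pair $j<l$ does so for infinitely many $B$. By \eqref{eq:swap} and \eqref{eq:valid}, this pair satisfies
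\begin{equation}\label{eq:grid}
J(p_j,q_{m-j})\,J(p_l,q_{m-l})\le\bar h(p_j,q_{m-l})\,\bar h(p_l,q_{m-j}).
\end{equation}

\medskip\noindent\emph{\textbf{Step 4}: Prove Theorem~\ref{thm:ae}.}

Let $G$ be the set of $(p,q,x)\in(0,1)^2\times(0,\infty)$ such that
\[
\bar h(p',q',x')\le J(p,q,x)\qquad\text{for all }p'<p,\ q'>q,\ 0<x'<x .
\]
It is relatively closed, because $J$ is continuous. We show that it is a null set.

Suppose that the section $G_x$ has positive area for some $x$. Translation is continuous in $L^1$, so for small $s>0$ the sets $G_x-(js,ls)$, $0\le j,l\le m$, have a common point. Thus $G_x$ contains an $(m+1)\times(m+1)$ grid. Apply \eqref{eq:grid} at level $x-\epsilon$ to this grid shifted by $(-\epsilon,\epsilon)$. Let $\epsilon\to0$ along a sequence on which the pair $j<l$ stays the same. We obtain
\[
J(p_j,q_{m-j},x)\,J(p_l,q_{m-l},x)\le J(p_j,q_{m-l},x)\,J(p_l,q_{m-j},x),
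\]
which contradicts \eqref{eq:four}. So $G$ is null by Fubini's theorem. Since $J$ is smooth on this domain (Appendix~\ref{app:J}), the set $G'=\{(p,q,J(p,q,x)):(p,q,x)\in G\}$ is also null.

Suppose the policy attains $C^*$ on an instance with means in $(0,1)$. By \eqref{eq:valid} and \eqref{eq:readoff}, every suboptimal arm has $\liminf\E T_i/\ln B\ge1/x_i(J)$. Then \eqref{eq:regret} forces $\E T_i/\ln B\to1/x_i(J)$ for each of them. By \eqref{eq:pulls}, $(\mu_i^r,\mu_i^c,x_i(J))\in G$, and so
\[
(\mu_i^r,\ \mu_i^c,\ \mu_1^r/\mu_1^c)\in G'.
\]
For each choice of the best arm, this confines the means to a null set. \qed

\medskip\noindent\emph{\textbf{Step 5}: Prove the lower bounds of Theorems~\ref{thm:price} and~\ref{thm:exact}.}

Let an $m$-ratio policy have loss factor $\kappa<\infty$. It is then consistent. We first show that
\begin{equation}\label{eq:cap}
\bar h(p,q,x)\le J(p,q,\kappa x)\qquad\text{for }p,q\in(0,1],\ x>0 .
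\end{equation}
Give all suboptimal arms the means $\mu^r=\min\{p+\epsilon,1\}$ and $\mu^c=q-\epsilon$. Give arm $1$ the ratio $\rho=J(\mu^r,\mu^c,\kappa x+\epsilon)$. If $\bar h(p,q,x)>\rho$, then \eqref{eq:pulls} applies to all suboptimal arms along one sequence of budgets. The loss factor would be at least $(\kappa x+\epsilon)/x>\kappa$. Hence $\bar h(p,q,x)\le\rho$, and $\epsilon\to0$ gives \eqref{eq:cap}.

Use the grid $p_j=q_j=m/(2m-j)$, for which $(1-p_j)/p_j=1-j/m$. Insert \eqref{eq:cap} into \eqref{eq:grid}, take logarithms and apply \eqref{eq:expand}. The terms $\ln(p/q)$ cancel. Divide by $\sqrt{2x}$, and let $x\to0$ along a sequence with a fixed pair $j<l$. This gives
\[
2\le\sqrt\kappa\,\big(\sqrt{1+s}+\sqrt{1-s}\big),\qquad s=\frac{l-j}{m}\ge\frac1m .
\]
Squaring yields $\kappa\ge2/(1+\sqrt{1-m^{-2}})$. This is at least $1+1/(4m^2)$, because $\sqrt{1-m^{-2}}\le1-m^{-2}/2$.

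Now let $m=1$ and let the policy be calibrated. Take noiseless suboptimal arms and $\rho=e^{x+\epsilon}$, so that $x_i(J)=x+\epsilon$. By \eqref{eq:pulls}, $\bar h(1,1,x)\le e^{x+\epsilon}$. Hence $\bar h(1,1,x)\le e^x=J(1,1,x)$. For large $B$, either $h_B(p,q,x)=\infty$, or \eqref{eq:swap} gives
\[
h_B(p,q,x)\ge\frac{h_B(p,1,x)\,h_B(1,q,x)}{h_B(1,1,x)} .
\]
By \eqref{eq:valid} and \eqref{eq:S}, $\liminf_Bh_B\ge S$. The lower bound $C(S)$ follows from \eqref{eq:readoff} and \eqref{eq:regret}.

\medskip\noindent\emph{\textbf{Step 6}: Match the lower bounds.}

The next lemma is proved in Appendix~\ref{app:upper}. It does not require monotonicity. Put $\tau=\lceil2B/\mu^c_{\min}\rceil$.

\begin{lemma}\label{lem:upper}
Let an index policy satisfy $\Gamma_B(p,q,n,t)\ge J(p,q,\ell_t/n)$ everywhere. Fix an instance, a suboptimal arm $i$, and numbers $y>0$ and $\varrho<\rho$. Suppose there are a neighbourhood $V$ of $(\mu_i^r,\mu_i^c)$ in $[0,1]^2$ and an infinite arithmetic progression $P$ such that, for large $B$,
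\[
\Gamma_B(p,q,n,t)<\varrho\quad\text{whenever }(p,q)\in V,\ t\le\tau,\ n\in P,\ n\ge\ell_\tau/y .
\]
Then $\limsup_B\E T_i/\ln B\le1/y$.
\end{lemma}

For $\Lambda=S$ or $\Lambda=S_m$, the lemma applies with $P=\mathbb N$, any $y<x_i(\Lambda)$, and any $\varrho$ strictly between $\Lambda(\mu_i^r,\mu_i^c,y)$ and $\rho$. So the $\Lambda$-policy attains $C(\Lambda)$.

Lemma~\ref{lem:corners} gives $C(S_m)\le\bar\kappa_mC^*$, which completes Theorem~\ref{thm:price}. The comparisons of $C(S)$ with $C^*$ follow from \eqref{eq:sandwich}. The $S$-policy is calibrated because $S(1,1,x)=J(1,1,x)$. This completes Theorem~\ref{thm:exact}. \qed

\subsection{Analysis for General Bandits}\label{sec:general}
The separation from BTS extends to all distributions on $[0,1]$. Define $C^*$ from the means as before, although it need no longer be the optimal constant.

First, \eqref{eq:regret} holds up to an additive error of $2\rho$. One direction is Lemma~2 of \cite{xia}. For the other, always pulling arm $1$ earns at least $\rho(B-1)$ in expectation. Any policy spends at most $B+1$, so it earns at most
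\[
\sum_i\mu_i^r\,\E T_i\le\rho(B+1)-\sum_{i\ge2}\mu_i^c\Delta_i\,\E T_i .
\]

Second, \eqref{eq:valid} and the null set $G'$ depend only on the policy. Step~2 uses the distributions only through the strong law and the fact that $B$ rounds are played. So the last paragraph of Step~4 applies unchanged.

Third, the proof of Proposition~\ref{prop:bts} covers BTS with the Bernoulli trials of \cite{xia}. We conclude that for each consistent $m$-ratio policy there is a single null set of mean vectors outside which, whatever the distributions, its value of $\limsup\Reg/\ln B$ is strictly larger than that of BTS.

\begin{remark}
The bound of \cite{xia} is too weak to reveal this separation. For every value of its parameter, its coefficient of $\ln B$ exceeds $\sum_{i\ge2}2(1+\rho)^2/(\mu_i^c\Delta_i)$. Pinsker's inequality and \eqref{eq:sandwich} give $x_i(S)\ge2(\mu_i^c\Delta_i)^2/(1+\rho)^2$, so $C(S)$ is at most a quarter of that sum.
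\end{remark}

Finally, the lower bounds depend on monotonicity, and not just on the absence of randomization. The following example is constructed in Appendix~\ref{app:osc}.

\begin{proposition}\label{prop:osc}
There is a deterministic policy that meets Definition~\ref{def:ratio} with $m=1$, except for monotonicity in $n$, and attains $C^*$ on every Bernoulli instance with means in $(0,1)$.
\end{proposition}

\section{Numerical Example}
We evaluate the constants for two Bernoulli arms. The numbers come from the formulas above, not from simulation.

Let $\sigma_r$ and $\sigma_c$ be the standard deviations of the reward and the cost of arm $2$, not both zero. Keep this arm fixed and let $\Delta_2\to0$. By \eqref{eq:expand} and \eqref{eq:S},
\[
C^*\sim\frac{2(\sigma_r^2+\rho^2\sigma_c^2)}{\mu_2^c\Delta_2},\qquad
C(S)\sim\frac{2(\sigma_r+\rho\sigma_c)^2}{\mu_2^c\Delta_2}.
\]
For BTS the variances of the two estimates add. For the best calibrated ratio policy their standard deviations add, as if the two errors always pointed in the worst direction together.

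The loss is already close to $2$ at moderate gaps. Take $\mu_2^r=\mu_2^c=1/2$ and $\rho=27/22$. Then $x_2(J)=\ln0.99-\frac12\ln0.96\approx0.01036$ and $x_2(S)\approx0.00552$.
\begin{center}
\begin{tabular}{lr}
\hline
 & Coefficient of $\ln B$\\
\hline
BTS & $11.0$\\
Best calibrated ratio policy (the $S$-policy) & $20.6$\\
Ratio of KL confidence bounds & $21.7$\\
Upper bound for BTS in \cite{xia}, at best & $87.3$\\
\hline
\end{tabular}
\end{center}

\section{Conclusion and Future Work}
No monotone design of separate confidence bounds lets a ratio policy catch up with BTS. Each consistent design is worse on almost every instance, and the best ones lose a factor of exactly $2$ in the worst case.

Three questions remain. (1) What is $\kappa_m$ for $m\ge2$? We have found only the order of $\kappa_m-1$. (2) How small can the loss factor be if the ratio is passed through an increasing function that depends on $n$ and $t$, as in UCB-BV1? (3) Can the four-point argument give lower bounds for all coordinatewise optimistic policies in semi-bandits or in reinforcement learning?

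\appendix
\section{Appendix: Some Standard Facts}

\begin{fact}[KL bounds]\label{f:kl}
The functions $U$ and $L$ are continuous on $[0,1]\times[0,\infty)$ and nondecreasing in their first argument. The function $U(p,\cdot)$ is nondecreasing, starts at $p$, and is positive on $(0,\infty)$. For $q>0$, the function $L(q,\cdot)$ is positive and decreases strictly from $q$ to $0$. For fixed $p,q\in(0,1]$ and $a\to0$,
\[
\ln\frac{U(p,a)}{p}=\sqrt{2a\,\frac{1-p}{p}}+O(a),\qquad
\ln\frac{q}{L(q,a)}=\sqrt{2a\,\frac{1-q}{q}}+O(a).
\]
\end{fact}
The expansions follow from $d(p,p+s)=s^2/(2p(1-p))+O(|s|^3)$ for $0<p<1$, and from the explicit formulas when the mean is $1$.

\begin{fact}[Method of types]\label{f:types}
For $0\le s\le n$ and $u\in[0,1]$,
\[
\frac{e^{-n\,d(s/n,u)}}{n+1}\le\binom ns u^s(1-u)^{n-s}\le e^{-n\,d(s/n,u)} .
\]
In particular, the $Beta(s+1,n-s+1)$ density at $u$ is at most $(n+1)e^{-n\,d(s/n,u)}$.
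\end{fact}

\begin{fact}[Consequences of Hoeffding's inequality and Wald's identity]\label{f:hoeff}
For a neighbourhood $V$ of the means of an arm, the expected number of sample sizes at which its empirical means lie outside $V$ is finite. The total number $T$ of rounds satisfies $\E T\le(B+1)/\mu^c_{\min}$, and $\Prob\{T>t\}\le e^{-t(\mu^c_{\min})^2/2}$ for $t\ge2B/\mu^c_{\min}$.
\end{fact}

\section{Appendix: Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:J}}\label{app:J}
Let $p,q\in(0,1)$. For $z\in(0,q)$, put
\begin{equation}\label{eq:uv}
u=\frac{p+z}{1+z},\qquad v=\frac{q-z}{1-z}.
\end{equation}
Substitution gives
\begin{align*}
d(p,u)&=\ln(1+z)-p\ln(1+z/p),\\
d(q,v)&=\ln(1-z)-q\ln(1-z/q)=\sum_{k\ge2}\frac{z^k}{k}\,(q^{1-k}-1).
\end{align*}
Both have positive derivative in $z$, and their sum runs from $0$ to $\infty$. So there is a unique $z=z(p,q,x)$ at which the sum equals $x$, and it is a smooth function. The series is strictly decreasing in $q$, so $z(p,q,x)$ is strictly increasing in $q$.

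The derivative of $d(p,u)$ with respect to $\ln u$ is $(u-p)/(1-u)$, which increases with $u$. Hence the Lagrangian
\begin{equation}\label{eq:lagr}
\ln u-\ln v-\frac1z\big(d(p,u)+d(q,v)-x\big)
\end{equation}
is concave in $(\ln u,\ln v)$. The point \eqref{eq:uv} satisfies $(u-p)/(1-u)=z$ and $(v-q)/(1-v)=-z$, so it maximizes \eqref{eq:lagr}. At $z=z(p,q,x)$ the constraint in \eqref{eq:J} is tight. Therefore $J=u/v$, and $J$ is smooth.

By the envelope theorem,
\[
\frac{\partial\ln J}{\partial p}=\frac1z\ln\frac{u(1-p)}{p(1-u)}=\frac1z\ln\Big(1+\frac zp\Big).
\]
This is strictly decreasing in $z$, and hence in $q$. Integrating over $p$ proves \eqref{eq:four} for rectangles inside $(0,1)^2$. The weak inequality extends to $(0,1]^2$ by continuity. The logarithm of the ratio of the two sides is additive when a rectangle is subdivided, and every rectangle contains an interior one. So the inequality is always strict.

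Finally, \eqref{eq:expand} follows from Fact~\ref{f:kl} and the identity
\[
\max_{0\le a\le x}\big(\sqrt{as}+\sqrt{(x-a)s'}\big)=\sqrt{x(s+s')},\qquad s,s'\ge0 .
\]
This completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:corners}}\label{app:corners}
If $\alpha_k+\beta_k=\kappa$ for all $k$, then $S_m(p,q,x)\le J(p,q,\kappa x)$ by \eqref{eq:J}. It remains to arrange that $S_m\ge J$.

For $m\le40$, take $\alpha_k=k/m$ and $\beta_k=(m+1-k)/m$, so that $\kappa=1+1/m$. Each $a\in[0,x]$ satisfies $a\le\alpha_kx$ and $x-a\le\beta_kx$ for some $k$. Hence $S_m\ge J$.

For $m>40$, put $\eta=40/m^2$, $\kappa=1+\eta$, $\delta=\pi/(4m)$ and $\theta_k=(2k-1)\delta$. Take $\alpha_k=\kappa\sin^2\theta_k$ and $\beta_k=\kappa\cos^2\theta_k$. Both indices are infinite when $q=0$, so by continuity we may assume $p,q\in(0,1)$ and $x>0$.

Let $\phi(s)=\ln U(p,s)$ and $\psi(s)=-\ln L(q,s)$. Let $(a,b)$, with $a+b=x$, be the optimal split found in Appendix~\ref{app:J}. Then $\phi'(a)=\psi'(b)=\lambda$, where $\lambda=1/z>1$. We have
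\[
s\,(\phi'(s)+1)=\frac{(1-p)\,s}{U(p,s)-p},\qquad
s\,(\psi'(s)-1)=\frac{(1-q)\,s}{q-L(q,s)} .
\]
Both are nondecreasing in $s$, because $d$ is convex in its second argument. Integrating gives, for all $a',b'>0$,
\begin{align*}
\phi(a')-\phi(a)&\ge(\lambda+1)\,a\ln(a'/a)-(a'-a),\\
\psi(b')-\psi(b)&\ge(\lambda-1)\,b\ln(b'/b)+(b'-b).
\end{align*}
Use $a\ln(a'/a)\ge(a'-a)-(a'-a)^2/a'$, its analogue for $b$, and $\lambda\pm1\le2\lambda$. This yields
\begin{equation}\label{eq:second}
\phi(a')+\psi(b')-\ln J\ge\lambda\Big[a'+b'-x-\frac{2(a'-a)^2}{a'}-\frac{2(b'-b)^2}{b'}\Big].
\end{equation}

Write $a=x\sin^2\theta$ with $\theta\in(0,\pi/2)$. Choose $k$ with $|\theta-\theta_k|\le\delta$, and take $a'=\alpha_kx$ and $b'=\beta_kx$. The bracket in \eqref{eq:second} then equals
\[
\frac x\kappa\big(\eta(1-\eta)-2\chi\big),\qquad
\chi=\frac{(\sin^2\theta-\sin^2\theta_k)^2}{\sin^2\theta_k\cos^2\theta_k}.
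\]
Since $\sin2\theta_k\ge\sin\delta$,
\[
|\sin^2\theta-\sin^2\theta_k|=|\sin(\theta+\theta_k)\sin(\theta-\theta_k)|
\le(\sin2\theta_k+\sin\delta)\,\delta\le2\delta\sin2\theta_k .
\]
So $\chi\le16\delta^2=\pi^2/m^2$, while $\eta(1-\eta)\ge20/m^2$. The bracket is therefore nonnegative, and $S_m\ge J$. \qed

\subsection{Proof of Proposition~\ref{prop:bts}}\label{app:bts}
At each round, BTS draws a reward and a cost for every arm from independent Beta posteriors with uniform priors. It pulls the arm whose ratio $\theta_i(t)$ is largest. For general bandits the posteriors are updated with Bernoulli trials that have the same means, and ``empirical means'' below refers to those trials.

We use the following result of \cite{xia} (Section~4.1, Step~3, and Section~4.2). For every suboptimal arm $i$ and every $\varrho\in(\mu_i^r/\mu_i^c,\rho)$, the expected number of rounds at which arm $i$ is pulled with $\theta_i(t)\le\varrho$ is bounded independently of $B$.

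Take $0<y<y'<x_i(J)$ and $J(\mu_i^r,\mu_i^c,y')<\varrho<\rho$. Choose a neighbourhood $V$ of the means of arm $i$ on which $J(\cdot,\cdot,y')<\varrho$. Suppose that arm $i$ has $n$ pulls and empirical means $(p,q)\in V$. Every $(u,v)$ with $u/v>\varrho$ then has $d(p,u)+d(q,v)>y'$. By Fact~\ref{f:types}, the conditional probability that $\theta_i(t)>\varrho$ is at most $(n+1)^2e^{-ny'}$.

For large $B$, this is at most $1/B$ for all $n\ge(\ln B)/y$. Such rounds contribute at most $\E T/B=O(1)$ expected pulls. Pulls with empirical means outside $V$ contribute $O(1)$ by Fact~\ref{f:hoeff}. Therefore $\E T_i\le(\ln B)/y+O(1)$, and we let $y\to x_i(J)$. \qed

\subsection{Proof of Lemma~\ref{lem:upper}}\label{app:upper}
Let $\delta>0$ be twice the squared distance from $(\mu_1^r,\mu_1^c)$ to the line $u=\varrho v$. Suppose that $J(p,q,s)<\varrho$. The segment from $(p,q)$ to $(\mu_1^r,\mu_1^c)$ crosses this line at a point $(u,v)$, and $d(p,u)+d(q,v)>s$ by \eqref{eq:J}. Whenever $u$ lies between $p$ and $\mu$,
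\[
d(p,\mu)=d(p,u)+\int_u^\mu\frac{w-p}{w(1-w)}\,\mathrm dw\ge d(p,u)+2(\mu-u)^2 .
\]
Applying this to both coordinates gives $d(p,\mu_1^r)+d(q,\mu_1^c)\ge s+\delta$.

There are at most $(n+1)^2$ possible pairs of empirical means after $n$ pulls. By Fact~\ref{f:types}, the expected number of rounds at which arm $1$ has index below $\varrho$ is therefore at most
\[
\sum_{t\ge1}\sum_{n\ge1}(n+1)^2e^{-\ell_t-n\delta}<\infty .
\]

Consider a pull of arm $i$ whose number $n$ of earlier pulls lies in $P$ and is at least $\ell_\tau/y$. At such a pull, either $t>\tau$, or the empirical means lie outside $V$, or arm $1$ has index below $\varrho$. By Fact~\ref{f:hoeff} and the last display, the expected number of these pulls is $O(1)$. Since $P$ has bounded gaps, $\E T_i\le\ell_\tau/y+O(1)$. Finally, $\ell_\tau\sim\ln B$. \qed

\subsection{Proof of Proposition~\ref{prop:osc}}\label{app:osc}
For $\lambda>0$, define the single ratio
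\[
R_\lambda(p,q,x)=\frac{e^{\lambda x}\,\sup_{a\ge0}e^{-\lambda a}U(p,a)}{\inf_{b\ge0}e^{\lambda b}L(q,b)} .
\]
It is nondecreasing in $p$ and $x$ and nonincreasing in $q$. Taking $a+b=x$ shows that $R_\lambda\ge J$.

For $p,q\in(0,1)$ and $\lambda>1/q$, the value $\ln R_\lambda$ is the maximum of \eqref{eq:lagr} with $z=1/\lambda$, and it is attained at \eqref{eq:uv}. So $R_\lambda$ is continuous in $(\lambda,p,q,x)$ on this range, and it equals $J$ when $\lambda=1/z(p,q,x)$.

Enumerate the positive rationals as $\lambda_0,\lambda_1,\dots$, and let $2^{j(n)}$ be the largest power of $2$ dividing $n$. Set
\[
\Gamma_B(p,q,n,t)=
\begin{cases}
R_{\lambda_{j(n)}}(p,q,\ell_t/n),& n<\ln^2B,\\
S(p,q,\ell_t/n),& n\ge\ln^2B .
\end{cases}
\]
This index is at least $J(p,q,\ell_t/n)$, and it meets Definition~\ref{def:ratio} except for monotonicity in $n$.

Fix a suboptimal arm $i$, a number $y<x_i(J)$, and $\varrho$ with $J(\mu_i^r,\mu_i^c,y)<\varrho<\rho$. Choose a rational $\lambda_j$ so close to $1/z(\mu_i^r,\mu_i^c,y)$ that $R_{\lambda_j}(\cdot,\cdot,y)<\varrho$ on a compact neighbourhood $V$ of the means. For large $B$ we also have $S(\cdot,\cdot,\ell_\tau/\ln^2B)<\varrho$ on $V$. Lemma~\ref{lem:upper} now applies with the arithmetic progression $P=\{n:j(n)=j\}$. Letting $y\to x_i(J)$ shows that the policy attains $C^*$. \qed

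\end{document}
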